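\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathcal K}
\newcommand{\UU}{\mathcal U}
\DeclareMathOperator{\sgn}{sgn}

\title{When does mirrored performance reveal neutrality?\\
Voting with groups in a stochastic environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ViSE (Voting in Stochastic Environment) model, a rule that is neutral
between acceptance and rejection has mirrored performance in favorable and
unfavorable environments. Chebotarev and Afonkin proved the converse for
individualists with uniform or Gaussian gains and asked whether it extends to
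societies with groups. We answer this question for fixed vote-count rules and
location families of atomless, symmetric, integrable gain distributions.
For societies of individualists and utilitarian groups, the converse holds on
every such family with a finite exponential moment. For individualists alone,
finite variance suffices, and no moment of lower order does.
With majoritarian groups, the converse can fail: in a society of $50$ agents,
a strictly increasing nonneutral rule gives every agent mirrored performance
on every such family. For an arbitrary society of individualists and groups of
both kinds, we characterize the rules with mirrored performance on a Gaussian
family by finitely many linear equations. These rules have mirrored
performance on all the other families as well. If the majoritarian groups have
a common size, mirrored performance of every agent on a Gaussian family
implies neutrality.
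\end{abstract}

\noindent\textbf{Keywords:} ViSE model, Neutrality, Mirrored performance,
Group voting, Stochastic environment

\smallskip
\noindent\textbf{JEL Classification:} D71; D72; D81\qquad
\textbf{MSC Classification:} 91B12; 91B14; 91B70

\section{Introduction}

A voting rule that treats a proposal and the status quo alike leaves a trace
in the gains it produces. \citet{CA} showed that, with symmetrically
distributed gains, such a rule performs equally well, or equally badly, in a
favorable environment and in the opposite unfavorable one. They also showed
that the trace can identify its cause. If all voters are individualists and
gains are uniform or Gaussian, only a neutral rule has this property.

Groups complicate the inference. A group reports one decision for all its
members, so the vote total no longer shows how many agents gain. A bias toward
acceptance at one total might then be offset by a bias toward rejection at
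another. We study when this can happen. The answer depends on how the groups
reach their decisions and on the tails of the gain distribution.

\subsection{The ViSE model}

We use the model as formulated by \citet{CA}. A society $S=\{1,\ldots,n\}$
votes on a random proposal $(X_1,\ldots,X_n)$, whose components are
independent copies of an integrable \emph{gain generator} $X$. Agent $i$
receives $X_i$ if the proposal is accepted and zero otherwise. The expectation
of this amount is the agent's \emph{expected capital gain} (ECG).

The society is partitioned into individualists and groups. Each part $G$,
called a \emph{bloc}, forms a sign $s_G\in\{-1,0,1\}$, and each of its members
casts the vote $(1+s_G)/2$. Here
\[
s_G=\begin{cases}
\sgn X_i&\text{for an \emph{individualist}, }G=\{i\},\\
\sgn\sum_{i\in G}X_i&\text{for a \emph{utilitarian group}},\\
\sgn\sum_{i\in G}\sgn X_i&\text{for a \emph{majoritarian group}}.
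\end{cases}
\]
In particular, an evenly divided majoritarian group casts half of its votes.
A group of one is an individualist. When gains are nonzero, a majoritarian
group of two casts as many votes as two individualists would. We therefore
assume that utilitarian groups have at least two members and majoritarian
groups at least three.

Let $n^+$ be the total vote. Throughout the paper, a \emph{rule} is a fixed
vote-count rule, that is, a function $V:\{0,\frac12,1,\ldots,n\}\to[0,1]$ that
does not depend on the environment. The proposal is accepted with probability
$V(n^+)$.

\subsection{Mirrored performance and the converse problem}

By a \emph{family} we always mean a location family $X^\mu=X^0+\mu$,
$\mu\in\R$, in which $X^0$ is integrable, atomless, and symmetric about zero.
Moment conditions on a family refer to $X^0$. A \emph{Gaussian family} has
normal $X^0$ with a fixed positive variance.

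An agent's \emph{performance} is their ECG minus $\max\{\mu,0\}$, the better
of the results of accepting all proposals and rejecting all proposals.
\emph{Total performance} is the sum over the society. Either quantity is
\emph{mirrored} on a family if it is an even function of $\mu$.

Call a vote total \emph{attainable} if it results from a proposal in which no
agent's gain and no utilitarian group's total gain is zero. The set $\KK$ of
attainable totals consists of integers, is invariant under $k\mapsto n-k$, and
contains $n^+$ almost surely when gains are atomless. A rule is \emph{neutral}
if
\[
V(k)+V(n-k)=1\qquad\text{for all }k\in\KK.
\]
This is a probabilistic form of the neutrality of \citet{May}. Values of $V$
outside $\KK$ do not affect expected gains on any family.

A neutral rule gives every agent mirrored performance on every family.
\citet[Section~5.2 and Appendix~B]{CA} proved that, for individualists,
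mirrored total performance on the uniform family or on a Gaussian family
implies neutrality. Their Conclusion poses the case of societies with groups
as an open question.

\subsection{Contributions}

The results answer three questions about fixed vote-count rules and atomless
symmetric location families.

\begin{enumerate}
\item \emph{Which families reveal neutrality when there are no majoritarian
groups?} With any numbers of individualists and utilitarian groups, of any
sizes, mirrored total performance on a single family with a finite exponential
moment implies neutrality (Theorem~\ref{t:util}). This contains both earlier
converses. For individualists alone, we give a necessary and sufficient
condition on the family (Corollary~\ref{c:ind}). Finite variance is enough,
whereas Student's distribution with two degrees of freedom fails for every
even $n$.

\item \emph{What does mirrored performance reveal in an arbitrary society?}
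Total performance is mirrored on a Gaussian family if and only if the rule is
neutral on average, in the sense of an explicit finite system of linear
equations. It is then mirrored on every family. A second system does the same
for the performance of every agent (Theorem~\ref{t:exact}).

\item \emph{Can majoritarian groups conceal a nonneutral rule?}
If they have a common size, mirrored performance of every agent on a Gaussian
family implies neutrality (Theorem~\ref{t:positive}). With groups of sizes
$5,6,19,20$, however, a strictly increasing nonneutral rule gives every agent
mirrored performance on every family. A larger society admits a deterministic
nonneutral rule with the same performance property (Theorem~\ref{t:negative}).
Thus the converse is false for general societies with groups.
\end{enumerate}

\subsection{Relation to earlier work}

\paragraph{Symmetry in the ViSE model}
The closest work is \citet{CA}. We use their reversal identity, recalled as
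\eqref{e:reversal} below. Their two converses are proved by solving a
first-order differential equation, and Theorem~\ref{t:ode} extends that method
to every family. Utilitarian groups require other arguments, since their votes
are not functions of the signs of individual gains. \citet{CI} derive formulas
for expected gains in societies with utilitarian groups. They also show that
reflected thresholds give equal gains when the gain distribution is continuous
and symmetric about zero. That theorem passes from a relation between rules to
a relation between gains; our concern is the reverse direction.

\paragraph{Juries of even size}
Our counterexamples start from a familiar fact about Condorcet juries: with
ties broken by a fair coin, a jury of size $2a$ is exactly as accurate as one
of size $2a-1$. See \citet{BY} for majority rule in even-sized committees. The
additional task here is to turn this identity into a rule that observes only
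the vote total.

\paragraph{Probabilistic and algebraic tools}
The condition of neutrality on average is analogous to the description of
similar tests through a complete sufficient statistic \citep{LS}. The
exceptional role of Student's distribution with two degrees of freedom is
related to its characterization by the regression of the sample mean on the
median \citep{NBA}. We also use the bound of \citet{Chernoff}. For log-concave
distributions, \citet{BC} compare its exponent sharply with the logarithm of
the tail; we need only a comparison along a sequence, without log-concavity.
Finally, the algebraic independence used in the Gaussian case is an instance
of the classical theory of Liouville and \citet{Ostrowski}. The last two tools
are proved in the appendices, and we claim no novelty for them.

\subsection{Basic notation}\label{ss:notation}

The departure of a rule from neutrality is
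\[
w(k)=V(k)+V(n-k)-1.
\]
It satisfies $w(k)=w(n-k)$ and $|w(k)|\le1$. Fix a family, write $\E_\mu$ for
expectation under the generator $X^\mu$, and put
\[
\Delta_i(\mu)=\E_\mu[X_i\,w(n^+)],\qquad
\Delta(\mu)=\sum_{i=1}^n\Delta_i(\mu).
\]
Changing the signs of all gains replaces $n^+$ by $n-n^+$, and $-X^\mu$ is
distributed as $X^{-\mu}$. Hence
$\mathrm{ECG}_i(-\mu)=-\E_\mu[X_iV(n-n^+)]$, and
\begin{equation}\label{e:reversal}
\mathrm{ECG}_i(\mu)-\mathrm{ECG}_i(-\mu)=\mu+\Delta_i(\mu).
\end{equation}
Since $\max\{\mu,0\}-\max\{-\mu,0\}=\mu$, \emph{agent $i$'s performance is
mirrored if and only if $\Delta_i\equiv0$, and total performance is mirrored
if and only if $\Delta\equiv0$.}

The remaining notation is as follows.
\begin{center}\small
\begin{tabular}{@{}lp{.74\linewidth}@{}}
\toprule
Notation&Meaning\\
\midrule
$M$&Set of individualists and members of majoritarian groups\\
$k(T)$&Number of votes cast by $M$ when the agents in $T\subseteq M$ gain and
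those in $M\setminus T$ lose\\
$U$&Number of votes cast by the utilitarian groups\\
$\UU$&Set of total sizes of collections of utilitarian groups, including $0$\\
$p$&Probability $\Pr(X^\mu>0)$ of a positive gain\\
$\mu^+,\ \mu^-$&Means of $X^\mu$ given $X^\mu>0$ and given $X^\mu<0$, taken to
be zero if the condition has probability zero\\
$\Phi$&Standard normal distribution function\\
\bottomrule
\end{tabular}
\end{center}
Thus $\KK=\{u+k(T):u\in\UU,\ T\subseteq M\}$. For $u\in\UU$, define the
polynomial
\begin{equation}\label{e:Pu}
P_u(p)=\sum_{T\subseteq M}w(u+k(T))\,p^{|T|}(1-p)^{|M|-|T|}.
\end{equation}
It is the mean of $w(n^+)$ when the utilitarian groups cast $u$ votes.
We repeatedly use the linear independence of the Bernstein polynomials
$p^h(1-p)^{N-h}$, $0\le h\le N$, and of their products in separate variables.

Section~\ref{s:example} shows the cancellation in a small society.
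Section~\ref{s:util} treats utilitarian groups, and Section~\ref{s:families}
treats general families when such groups are absent. Section~\ref{s:exact}
gives the criterion for arbitrary societies, and Section~\ref{s:major} studies
majoritarian groups. The Conclusion lists the cases that remain open.

\section{A motivating example: two trios and a quartet}\label{s:example}

Let ten agents form three majoritarian groups of sizes $3,3,4$. Each trio
casts $0$ or $3$ votes, and the quartet casts $0$, $2$, or $4$.
Table~\ref{tab} specifies a rule on the attainable totals. Its acceptance
probability increases from zero to one. It is not neutral: for instance,
$V(3)+V(7)>1$ and $V(4)+V(6)<1$.

\begin{table}[htb]
\caption{A nonneutral rule for two trios and a quartet. The lower part counts
the sign patterns with $h$ positive gains and vote total $k$. The rows for
$h>5$ follow from the symmetry $(h,k)\mapsto(10-h,10-k)$.}\label{tab}
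\centering\smallskip
\begin{tabular}{@{}lrrrrrrrrr@{}}
\toprule
Vote total $k$&0&2&3&4&5&6&7&8&10\\
\midrule
$40\,V(k)$&0&7&13&14&21&22&29&31&40\\
$20\,w(k)$&0&$-1$&1&$-2$&1&$-2$&1&$-1$&0\\
\midrule
$h=0$&1&0&0&0&0&0&0&0&0\\
$h=1$&10&0&0&0&0&0&0&0&0\\
$h=2$&33&6&6&0&0&0&0&0&0\\
$h=3$&36&36&44&4&0&0&0&0&0\\
$h=4$&0&54&86&25&36&9&0&0&0\\
$h=5$&0&0&24&42&120&42&24&0&0\\
\bottomrule
\end{tabular}
\end{table}

The counts are the coefficients of $t^hz^k$ in
\[
\bigl[1+3t+(3t^2+t^3)z^3\bigr]^2\,\bigl[1+4t+6t^2z^2+(4t^3+t^4)z^4\bigr].
\]
Every row of counts is orthogonal to $w$. For $h=4$, for example,
$-54+86-50+36-18=0$.

All sign patterns in row $h$ have the same probability and the same
conditional expected total gain $h\mu^++(10-h)\mu^-$. Each row therefore
contributes zero to $\Delta(\mu)$, and total performance is mirrored on every
family. The rule is biased at individual vote totals, but its biases cancel
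for each number of agents who gain.

\section{Recovering neutrality with utilitarian groups}\label{s:util}

The cancellation in Table~\ref{tab} begins at $h=2$: two positive gains can
produce either two votes or three. Utilitarian groups behave differently when
tails are light. In suitably chosen hostile environments, support from a group
of $g$ agents is about as rare, on a logarithmic scale, as support from $g$
individualists. Different totals then have probabilities of different orders.

To make this precise, put
\[
\Lambda(\lambda)=\log\E e^{\lambda X^0},\qquad
\Lambda^*(x)=\sup_{\lambda\ge0}\{\lambda x-\Lambda(\lambda)\}.
\]
A family has a \emph{finite exponential moment} if $\Lambda(\lambda)<\infty$
for some $\lambda>0$. Let $Z_g$ be the average of $g$ independent copies of
$X^0$. Chernoff's bound and the inequality $\Lambda\ge0$ give, respectively,
\begin{equation}\label{e:chernoff}
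\Pr(Z_g>y)\le e^{-g\Lambda^*(y)},\qquad
\Lambda^*(y)\ge\frac yx\,\Lambda^*(x)\qquad(y\ge x>0).
\end{equation}
The following lower bound is proved in Appendix~\ref{a:tail}.

\begin{lemma}\label{l:tail}
Suppose a family has a finite exponential moment, and let $\delta>0$. There
are $0<x_1<x_2<\cdots$ such that the numbers $\Lambda^*(x_l)$ are finite, tend
to infinity, and satisfy
\[
\Pr(X^0>x_l)\ge e^{-(1+\delta)\Lambda^*(x_l)}.
\]
\end{lemma}

\begin{theorem}[Converse with utilitarian groups]\label{t:util}
Let a society of individualists and utilitarian groups use a fixed vote-count
rule $V$. Fix an atomless symmetric location family with a finite exponential
moment. The following statements are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $V$ is neutral.
\item[\textup{(ii)}] Every agent's performance is mirrored on every family.
\item[\textup{(iii)}] Total performance is mirrored on the fixed family.
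\end{enumerate}
\end{theorem}

\begin{proof}
Identity \eqref{e:reversal} gives (i)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(iii) is immediate. Suppose that $V$ is not neutral, and let
$k$ be the least element of $\KK$ with $w(k)\ne0$. By the symmetry of $w$ and
$\KK$, we have $k\le n/2$.

Apply Lemma~\ref{l:tail} with $\delta=1/(4n)$. Write $x=x_l$ and
$I=\Lambda^*(x)$, take $l$ so large that $I\ge4$, and consider the environment
$\mu=-x$. The average gain in a bloc of size $g\ge1$ is distributed as
$Z_g-x$, and the bloc supports when this average is positive. It does so, in
particular, when all its members gain. Hence
\begin{equation}\label{e:two-sided}
e^{-(1+\delta)gI}\le\Pr(Z_g>x)\le e^{-gI},\qquad \Pr(Z_g<x)\ge\tfrac12.
\end{equation}

We next bound the bloc's conditional average gain. For a supporting bloc,
\eqref{e:chernoff} and \eqref{e:two-sided} give
\begin{equation}\label{e:support}
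\begin{aligned}
0<\E(Z_g-x\mid Z_g>x)
&=\int_x^\infty\frac{\Pr(Z_g>y)}{\Pr(Z_g>x)}\,dy\\
&\le\delta x+\int_{(1+\delta)x}^\infty e^{-gI(y/x-1-\delta)}\,dy
=\delta x+\frac{x}{gI}\le\frac x2.
\end{aligned}
\end{equation}
For an opposing bloc, $\E Z_g=0$ and $\E|Z_g|\le\E|X^0|$ give
\begin{equation}\label{e:oppose}
-x-2\E|X^0|\le\E(Z_g-x\mid Z_g<x)\le-x.
\end{equation}

For a collection $J$ of blocs, let $g(J)$ be its total size. Let $\pi_J$ be
the probability that exactly the blocs in $J$ support, and $m_J$ the expected
total proposed gain given this event. Then
\[
\Delta(-x)=\sum_Jw(g(J))\,\pi_Jm_J.
\]
The terms with $g(J)<k$ vanish. Since the blocs are independent,
\eqref{e:two-sided}--\eqref{e:oppose} give
\[
\begin{aligned}
\pi_J&\ge2^{-n}e^{-(k+1/8)I},&m_J&\le\frac{kx}2-(n-k)x\le-\frac{nx}4
&&\text{if }g(J)=k,\\
\pi_J&\le e^{-(k+1)I},&|m_J|&\le n\bigl(x+2\E|X^0|\bigr)&&\text{if }g(J)>k.
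\end{aligned}
\]
There is at least one term of the first kind, and all such terms have the same
sign. There are at most $2^n$ terms of the second kind. As $x\ge x_1$,
\[
\frac{e^{(k+1/8)I}}{nx}\,|\Delta(-x)|
\ge\frac{|w(k)|}{2^{n+2}}-2^n\Bigl(1+\frac{2\E|X^0|}{x_1}\Bigr)e^{-7I/8}.
\]
The right side is positive for large $l$. Thus (iii) fails.
\end{proof}

The theorem applies to the Gaussian, Laplace, and logistic families and to
every family with bounded support, including the uniform one. The
distribution need not have a density.

\section{Which gain distributions reveal neutrality?}\label{s:families}

Suppose now that there are no utilitarian groups. Then $M=S$, $\UU=\{0\}$, and
the mean of $w(n^+)$ is the polynomial $P_0(p)$, of degree at most $n$. In this
case we can dispense with assumptions on the tails.

Let $H$ be the distribution function of $X^0$ and
$Q(p)=\inf\{x:H(x)\ge p\}$ its quantile function. Define
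\[
A(p)=-\int_0^pQ(t)\,dt,\qquad0\le p\le1.
\]
This function is absolutely continuous and concave, with $A(0)=A(1)=0$ and
$A(p)=A(1-p)$. Since $A(\frac12)=\frac12\E|X^0|>0$, it is positive on $(0,1)$.

\begin{theorem}\label{t:ode}
Let a society of individualists and majoritarian groups use a fixed vote-count
rule. Total performance is mirrored on a given atomless symmetric location
family if and only if
\begin{equation}\label{e:PcA}
P_0(p)=cA(p)^n,\qquad0\le p\le1,
\end{equation}
for some constant $c$. If the family has finite variance, this condition is
equivalent to $P_0\equiv0$.
\end{theorem}

\begin{proof}
By symmetry, $p=H(\mu)$ and
\[
\E[X^0;\,X^0>-\mu]=A(p),\qquad\E[X^0;\,X^0<-\mu]=-A(p).
\]
Therefore $\E_\mu[(X_i-\mu)w(n^+)]$ equals $A(p)$ times the mean change in
$w(n^+)$ when agent $i$'s sign is switched from negative to positive. The sum
of these mean changes over $i$ is $P_0'(p)$, as differentiation of
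\eqref{e:Pu} shows. Thus
\begin{equation}\label{e:ode}
\Delta(\mu)=n\mu P_0(p)+A(p)P_0'(p),\qquad p=H(\mu).
\end{equation}

Suppose $\Delta\equiv0$. Since $H$ is continuous, $H(Q(p))=p$ for $0<p<1$.
Substituting $\mu=Q(p)$ and using $A'=-Q$ almost everywhere, we obtain
\[
0=AP_0'-nA'P_0=A^{n+1}(P_0/A^n)'
\]
almost everywhere. The ratio $P_0/A^n$ is locally absolutely continuous on
$(0,1)$, so it is constant. This proves \eqref{e:PcA}.

Conversely, assume \eqref{e:PcA}. If $c=0$, then \eqref{e:ode} vanishes. If
$c\ne0$, then $A$ is smooth on $(0,1)$, so the monotone function $Q$ is
continuous and equals $-A'$. Every $\mu$ with $0<p<1$ then satisfies
$\mu=Q(p)=-A'(p)$, and \eqref{e:ode} vanishes. It also vanishes when
$p\in\{0,1\}$, because $P_0(p)=A(p)=0$ there.

Finally, if the variance is finite, the Cauchy--Schwarz inequality gives
\[
A(1-p)=A(p)\le\sqrt p\,\Bigl(\int_0^pQ(t)^2dt\Bigr)^{1/2}=o(\sqrt p)
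\qquad(p\to0).
\]
Under \eqref{e:PcA}, $P_0$ then vanishes to order greater than $n/2$ at both
$0$ and $1$. Its degree is at most $n$, so $P_0\equiv0$.
\end{proof}

\begin{corollary}\label{c:ind}
Consider $n$ individualists and a family. A nonneutral rule with mirrored
total performance on this family exists if and only if $A^n$ is a polynomial
of degree at most $n$. In particular, no such rule exists if the family has
finite variance.
\end{corollary}

\begin{proof}
Here $P_0(p)=\sum_k\binom nkw(k)p^k(1-p)^{n-k}$, which is zero only for a
neutral rule. Necessity and the last assertion follow from
Theorem~\ref{t:ode}. If $A^n$ is a polynomial of degree at most $n$, write it
as $\sum_k\binom nkv_kp^k(1-p)^{n-k}$. The symmetry of $A$ gives
$v_k=v_{n-k}$. For small $\varepsilon>0$, a rule with
$V(k)=\frac12+\varepsilon v_k$ at integer $k$ has $P_0=2\varepsilon A^n\ne0$.
It is nonneutral and satisfies \eqref{e:PcA}.
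\end{proof}

\begin{example}\label{ex:t2}
Student's distribution with two degrees of freedom has
\[
Q(p)=\frac{2p-1}{\sqrt{2p(1-p)}},\qquad A(p)=\sqrt{2p(1-p)}.
\]
Let an even number $n$ of individualists use simple majority, which rejects at
a tie. Then $w(n/2)=-1$ and $w=0$ elsewhere, so
$P_0(p)=-\binom n{n/2}[p(1-p)]^{n/2}$ is a multiple of $A^n$. Simple majority
thus has mirrored total performance, although it favors the status quo. This
distribution has finite absolute moments of all orders between zero and two.
Hence the second moment in Corollary~\ref{c:ind} cannot be replaced by a lower
one.
\end{example}

\section{The exact converse for arbitrary societies}\label{s:exact}

We now allow individualists and groups of both kinds together. Call a rule
\emph{balanced} if
\begin{equation}\label{e:bal}
\sum_{T\subseteq M,\ |T|=h}w(u+k(T))=0
\qquad\text{for all }u\in\UU,\ 0\le h\le|M|.
\end{equation}
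A balanced rule is neutral on average, given the utilitarian vote and the
number of other agents who gain. Call it \emph{strongly balanced} if, in
addition,
\begin{equation}\label{e:sbal}
\sum_{T\subseteq M,\ |T|=h,\ T\ni i}w(u+k(T))=0
\qquad\text{for all }u\in\UU,\ 0\le h\le|M|,\ i\in M.
\end{equation}
These are linear equations in $w$ whose integer coefficients depend only on
the society. The rule in Section~\ref{s:example} is balanced. It is not
strongly balanced, since \eqref{e:sbal} fails for $h=2$.

Let $P_{u,i}$ be the part of the sum \eqref{e:Pu} over the sets containing
$i$. Then \eqref{e:bal} says that all $P_u$ vanish identically, and
\eqref{e:sbal} says the same of all $P_{u,i}$.

Under Gaussian gains of unit variance, a utilitarian group of size $g$
supports with probability $y_g(\mu)=\Phi(\sqrt g\,\mu)$, and $p=y_1(\mu)$.
Although all these probabilities depend on one parameter, no polynomial
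relation connects them. Let $\mathbb F=\R(\mu,e^{-\mu^2/2})$, regarded as a
field of meromorphic functions of $\mu$. It contains the derivatives
$y_g'=\sqrt{g/(2\pi)}\,e^{-g\mu^2/2}$. Appendix~\ref{a:ind} proves the next
lemma.

\begin{lemma}\label{l:ind}
The functions $y_1,\ldots,y_n$ are algebraically independent over $\mathbb F$.
\end{lemma}

\begin{theorem}[Exact converse]\label{t:exact}
Let a society of individualists, utilitarian groups, and majoritarian groups
use a fixed vote-count rule $V$. Fix a Gaussian family. The following
statements are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $V$ is balanced.
\item[\textup{(ii)}] Total performance is mirrored on every atomless symmetric
location family.
\item[\textup{(iii)}] Total performance is mirrored on the fixed family.
\end{enumerate}
The equivalence also holds with ``strongly balanced'' in \textup{(i)} and
``every agent's performance'' in \textup{(ii)} and \textup{(iii)}. If there
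are no utilitarian groups, both assertions hold with any family of finite
variance in place of the Gaussian one.
\end{theorem}

\begin{proof}
Suppose $V$ is balanced, and take any family. For $i\notin M$, conditioning on
the gains outside $M$ gives
\begin{equation}\label{e:outside}
\Delta_i(\mu)=\E_\mu[X_iP_U(p)]=0.
\end{equation}
Conditioning on $U$ and on the signs of the gains in $M$ gives
\[
\sum_{i\in M}\Delta_i(\mu)
=\sum_{u,h}\Pr(U=u)\,[h\mu^++(|M|-h)\mu^-]\,p^h(1-p)^{|M|-h}
\sum_{|T|=h}w(u+k(T))=0.
\]
Hence (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Assume (iii). Rescaling the gains does not change the votes, so let the
variance be one. Let $r_g$ be the number of utilitarian groups of size $g$.
For an integer vector $\nu=(\nu_2,\ldots,\nu_n)$ with $0\le\nu_g\le r_g$, put
\[
u(\nu)=\sum_{g=2}^ng\nu_g,\qquad
B_\nu(Y)=\prod_{g=2}^n\binom{r_g}{\nu_g}Y_g^{\nu_g}(1-Y_g)^{r_g-\nu_g},
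\]
where $Y=(Y_1,\ldots,Y_n)$ are indeterminates. With $y=(y_1,\ldots,y_n)$, we
have
\[
\E_\mu w(n^+)=F(y(\mu)),\qquad F(Y)=\sum_\nu B_\nu(Y)P_{u(\nu)}(Y_1).
\]
Differentiating the Gaussian density under the integral sign gives
\[
\frac d{d\mu}\E_\mu w(n^+)=\Delta(\mu)-n\mu\,\E_\mu w(n^+).
\]
Since $\Delta\equiv0$, the polynomial
\[
n\mu F+\sum_{g=1}^ny_g'\,\frac{\partial F}{\partial Y_g}\in\mathbb F[Y]
\]
vanishes at $y$. By Lemma~\ref{l:ind}, it is the zero polynomial. If $F$ were
nonzero, the terms of highest total degree in $n\mu F$ could not cancel
against the partial derivatives. Thus $F=0$. The polynomials $B_\nu$ are
linearly independent and do not involve $Y_1$, so every $P_{u(\nu)}$ is zero.
The values $u(\nu)$ exhaust $\UU$, which proves (i).

In the individual version, each of the three statements implies that $V$ is
balanced, by what has just been proved. For a balanced rule,
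\eqref{e:outside} holds for $i\notin M$. For $i\in M$, on any family,
\begin{equation}\label{e:inside}
\begin{aligned}
\Delta_i(\mu)
&=\sum_u\Pr(U=u)\bigl[\mu^+P_{u,i}(p)+\mu^-\bigl(P_u(p)-P_{u,i}(p)\bigr)\bigr]\\
&=(\mu^+-\mu^-)\sum_u\Pr(U=u)P_{u,i}(p).
\end{aligned}
\end{equation}
Strong balance makes this zero. Conversely, $\mu^+>\mu^-$, so
$\Delta_i\equiv0$ on the Gaussian family means that
$\sum_\nu B_\nu(y)P_{u(\nu),i}(y_1)\equiv0$. Lemma~\ref{l:ind} and the
independence of the $B_\nu$ give $P_{u,i}\equiv0$ for every $u\in\UU$.

Finally, suppose there are no utilitarian groups and the fixed family has
finite variance. Theorem~\ref{t:ode} gives (iii)$\Rightarrow$(i) for total
performance. As $\mu$ varies, $p$ takes every value in $(0,1)$, so
\eqref{e:inside} gives the individual version.
\end{proof}

Thus, in every society, once performance is mirrored on a Gaussian family, no
other family can expose a departure from neutrality through a failure of the
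same mirror relation.

\section{Majoritarian groups}\label{s:major}

Theorem~\ref{t:exact} reduces the Gaussian converse to a finite question:
whether the balance equations have a solution that is nonzero on $\KK$.

\subsection{When balance implies neutrality}

A \emph{threshold rule} has the form $V(k)=\frac12[1+\sgn(k-\theta)]$ for a
fixed $\theta$.

\begin{theorem}\label{t:positive}
Consider a society of individualists, utilitarian groups, and majoritarian
groups. Fix a Gaussian family or, if there are no utilitarian groups, any
family with finite variance. A fixed vote-count rule is neutral in each of the
following cases, where performance refers to the fixed family:
\begin{enumerate}
\item[\textup{(a)}] All majoritarian groups have the same size, and every
agent's performance is mirrored.
\item[\textup{(b)}] All majoritarian groups have the same odd size $g$, there
are fewer than $g$ individualists, and total performance is mirrored.
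\item[\textup{(c)}] The rule is a threshold rule, and total performance is
mirrored.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:exact}, the rule is balanced, and in case (a) it is strongly
balanced. Without majoritarian groups, $k(T)=|T|$ and balance is neutrality.
In (a) and (b), we may therefore assume that there are $r\ge1$ majoritarian
groups of size $g\ge3$.

(a) Put $b=\lfloor g/2\rfloor+1$, so that $g/2<b<g$. Suppose that
$w(u+k(T))\ne0$ for some $u\in\UU$ and $T\subseteq M$. Keeping $u$ fixed, let
$h$ be the least size of such a set $T$, and let $\mathcal T$ be the
collection of such sets of size $h$.

For $T\in\mathcal T$, no smaller set produces the same number of votes. Hence
$T$ contains exactly $b$ members of each supporting majoritarian group and no
members of an opposing one. Let $j$ and $\tau$ be the numbers of supporting
and tied majoritarian groups, let $\ell$ be the number of individualists in
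$T$, and put $e=\ell+\tau g/2$. Then
\[
h=e+bj,\qquad k(T)=e+gj=h+(g-b)j.
\]
We claim that
\begin{equation}\label{e:exchange}
j<r\quad\Longrightarrow\quad e<g.
\end{equation}
Suppose instead that $j<r$ and $e\ge g$. If $\tau\ge2$, turn two tied groups
into a supporting group and an opposing group. If $\tau=1$, make the tied
group support and remove $g/2$ individualists from $T$. If $\tau=0$, make an
opposing group support and remove $g$ individualists. In each case, use $b$
members for the new supporting group and none for an opposing group. This
preserves $k(T)$ and lowers $|T|$ by $g-b>0$, a contradiction.

Let $j_0$ be the largest value of $j$ on $\mathcal T$, and put
$e_0=h-bj_0\ge0$. If $j=j_0$ throughout $\mathcal T$, the nonzero terms of
\eqref{e:bal} are all equal, which is impossible. So some $T\in\mathcal T$ has
$j<j_0$. For every such set, \eqref{e:exchange} gives $e_0+b(j_0-j)<g$. Since
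$2b>g$, it follows that $j=j_0-1$ and $e_0<g-b<g/2$.

Consequently, the sets with $j=j_0$ have $\tau=0$ and $\ell=e_0$. Those with
$j=j_0-1$ have $\tau\le1$ and $\ell\ge e_0+b-g/2>e_0$. Sum \eqref{e:sbal} over
the individualists and subtract $e_0$ times \eqref{e:bal}. This gives
\[
\sum_{T\in\mathcal T}(\ell(T)-e_0)\,w(u+k(T))=0.
\]
The sets with $j=j_0$ contribute zero. The others have positive coefficients
and a common nonzero value of $w$. This contradiction proves (a).

(b) Let $m<g$ be the number of individualists. A majoritarian group supports
with probability $L(p)=\Pr\{\operatorname{Bin}(g,p)>g/2\}$. This polynomial
has degree $g$, because
\[
L'(p)=g\binom{g-1}{(g-1)/2}[p(1-p)]^{(g-1)/2}.
\]
For $u\in\UU$, we have $P_u(p)=F_u(p,L(p))$, where
\[
F_u(p,z)=\sum_{\ell=0}^m\sum_{j=0}^rw(u+\ell+gj)
\binom m\ell p^\ell(1-p)^{m-\ell}\binom rjz^j(1-z)^{r-j}.
\]
The polynomials $p^\ell L(p)^j$ with $0\le\ell\le m<g$ have distinct degrees.
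Thus $P_u\equiv0$ implies $F_u\equiv0$, and all the values $w(u+\ell+gj)$
vanish.

(c) The function $w(k)=\frac12[\sgn(k-\theta)-\sgn(k-n+\theta)]$ is everywhere
nonnegative or everywhere nonpositive. Hence every term of \eqref{e:bal}
vanishes.
\end{proof}

Part (b) includes the two-plus-trio society of \citet{CA} and their larger
class with one majoritarian group of odd size that outnumbers the
individualists.

\subsection{When no agent's performance reveals the bias}

Groups of neighboring sizes provide the cancellation needed for a
counterexample. The next lemma is the jury identity mentioned in the
Introduction.

\begin{lemma}\label{l:jury}
Let $s$ and $s'$ be the signs of majoritarian groups of sizes $2a$ and $2a-1$.
If gains are nonzero almost surely, then $\E s=\E s'$.
\end{lemma}

\begin{proof}
Delete a uniformly chosen member of the larger group. The sign of the
remaining group is distributed as $s'$. If $s\ne0$, the internal margin was at
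least two, so the sign does not change. If $s=0$, the new sign is $1$ or $-1$
with equal probabilities. In both cases its conditional mean is $s$.
\end{proof}

\begin{theorem}[Failure of the converse]\label{t:negative}
In each of the following societies, there is a nonneutral fixed vote-count
rule of the indicated kind under which every agent's performance is mirrored
on every atomless symmetric location family:
\begin{enumerate}
\item[\textup{(a)}] four majoritarian groups of sizes $5,6,19,20$, with a
strictly increasing rule satisfying $V(0)=0$ and $V(50)=1$;
\item[\textup{(b)}] nine majoritarian groups of sizes $2\cdot10^t-1$ and
$2\cdot10^t$, $t=1,2,3,4$, and $10^5+1$, with a rule taking only the values
$0$ and $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we construct a nonneutral rule for which, almost surely,
\begin{equation}\label{e:product}
w(n^+)=c\,D_1D_2.
\end{equation}
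Here $c$ is a constant, and $D_1,D_2$ are bounded functions of the gains of
two disjoint sets of agents, each with mean zero under every atomless
generator. For any agent $i$, one of these factors is independent of the pair
formed by $X_i$ and the other factor. Thus \eqref{e:product} gives
$\Delta_i\equiv0$ on every family.

(a) Let $D_1$ be the sign of the group of $6$ minus that of the group of $5$.
Define $D_2$ in the same way for the groups of $20$ and $19$. Both have mean
zero by Lemma~\ref{l:jury}. The numbers of votes $k_1,k_2$ cast by the two
pairs determine them:
\[
\begin{array}{c|rrrrrr}
k_1&0&3&5&6&8&11\\\hline
D_1&0&1&-2&2&-1&0
\end{array}
\qquad\quad
\begin{array}{c|rrrrrr}
k_2&0&10&19&20&29&39\\\hline
D_2&0&1&-2&2&-1&0
\end{array}
\]
The positive differences between values of $k_1$ are $1,2,3,5,6,8,11$. Those
between values of $k_2$ are $1,9,10,19,20,29,39$. Only the difference $1$ is
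common, and it occurs once in each table. Hence the only total with two
representations is
\[
25=5+20=6+19,
\]
and both representations give $D_1D_2=-4$. Therefore $D_1D_2=f(n^+)$ for a
function $f$ on $\KK$. Reversing all gains changes the signs of both factors,
so $f(50-k)=f(k)$. Set $f=0$ outside $\KK$ and define
\[
V(k)=\frac k{50}+\frac{f(k)}{1000}.
\]
Since $|f|\le4$ and $f(0)=f(50)=0$, this function increases strictly from $0$
to $1$ on $\{0,\frac12,\ldots,50\}$. It has $w=f/500$, which gives
\eqref{e:product}. It is not neutral, since $f(13)=1$.

(b) For $t=1,\ldots,4$, let $s_t$ and $s_t'$ be the signs of the groups of
sizes $2\cdot10^t$ and $2\cdot10^t-1$. Put $c_t=s_t+s_t'\in\{-2,\ldots,2\}$
and $\varepsilon_t=-s_t'\in\{-1,1\}$. If $s_0\in\{-1,1\}$ is the sign of the
ninth group, then
\[
2n^+-n=(10^5+1)s_0+\sum_{t=1}^4(2\cdot10^tc_t+\varepsilon_t).
\]
The last sum is smaller than $10^5$ in absolute value, so $n^+$ determines
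$s_0$. Distinct vectors $(c_t)$ give values of $\sum_t2\cdot10^tc_t$ that
differ by a nonzero multiple of $20$, while $|\sum_t\varepsilon_t|\le4$. Hence
$n^+$ also determines $(c_t)$ and $\sum_t\varepsilon_t$, and therefore
$\prod_t\varepsilon_t$.

Put $\alpha_t=\varepsilon_t\mathbf1\{|c_t|=1\}$ and
$\beta_t=\varepsilon_t\mathbf1\{c_t=0\}$. Then $s_t-s_t'=\alpha_t+2\beta_t$,
so Lemma~\ref{l:jury} gives $\E\alpha_t=-2\E\beta_t$. By independence,
\[
D_1=\alpha_1\beta_2-\beta_1\alpha_2,\qquad
D_2=\alpha_3\beta_4-\beta_3\alpha_4
\]
have mean zero. They take the values $-1,0,1$, since $\alpha_t\beta_t=0$.
Their product is $\prod_t\varepsilon_t$ times a function of $(c_t)$, so it
equals $f(n^+)$ for a nonzero function $f:\KK\to\{-1,0,1\}$. Reversing all
gains changes the signs of all $\alpha_t$ and $\beta_t$, which gives
$f(n-k)=f(k)$.

Accept at the totals with $f(k)=1$, reject at those with $f(k)=-1$, and use
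simple majority at all others. Since $n$ is odd, $n/2\notin\KK$. Hence $w=f$
on $\KK$, so the rule is nonneutral and satisfies \eqref{e:product}.
\end{proof}

\section{Conclusion}

\paragraph{What mirrored gains identify}
For a fixed vote-count rule and Gaussian gains, mirrored performance
identifies neutrality on average: balance for the society's total, and strong
balance for all its agents (Theorem~\ref{t:exact}). Whether this amounts to
neutrality depends on the groups. Without majoritarian groups it does, and any
atomless symmetric location family with a finite exponential moment then
serves as a test (Theorem~\ref{t:util}). Majoritarian groups of different
sizes can hide a bias from every agent on all atomless symmetric location
families at once (Theorem~\ref{t:negative}).

\paragraph{Two sources of cancellation}
The rules in Section~\ref{s:example} and Theorem~\ref{t:negative} exploit the
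structure of the society, and no choice of family exposes them. The rule in
Example~\ref{ex:t2} exploits the gain distribution, and any family with finite
variance exposes it. In societies without utilitarian groups,
Theorem~\ref{t:ode} shows that these are the only two possibilities for total
performance. They correspond to $c=0$ and $c\ne0$ in \eqref{e:PcA}.

\paragraph{Cases not settled}
Our counterexamples with groups use even group sizes. We do not know whether
balance always implies neutrality when all majoritarian groups have odd size,
although the linear equations decide this for any given society. For
utilitarian groups, we do not know whether finite variance can replace the
exponential moment. When both kinds of groups are present, we have proved the
necessity of balance only from Gaussian families. Distributions with atoms
produce additional vote totals and are outside the scope of our results.

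\appendix

\section{A lower bound for the tail}\label{a:tail}

\begin{proof}[Proof of Lemma~\ref{l:tail}]
Write $X=X^0$ and $\pi(x)=\Pr(X>x)$, and let $x^*\in(0,\infty]$ be the
essential supremum of $X$. The function $\Lambda^*$ is nonnegative and
nondecreasing, and $\Lambda^*(x)\le-\log\pi(x)<\infty$ for $x<x^*$. Since $X$
is atomless, $\pi(x)\to0$ as $x\uparrow x^*$. It therefore suffices to find
points arbitrarily close to $x^*$ from below (arbitrarily large if
$x^*=\infty$) at which the required inequality holds. Along such points,
$\Lambda^*$ necessarily tends to infinity.

Suppose, to the contrary, that $\pi(x)<e^{-(1+\delta)\Lambda^*(x)}$ on some
interval $(x_0,x^*)$. Fix $\rho\in(1,1+\delta)$. The variable $\pi(X)$ is
uniform on $(0,1)$, so
\[
C:=\E e^{\rho\Lambda^*(X)}
\le e^{\rho\Lambda^*(x_0)}+\E\bigl[\pi(X)^{-\rho/(1+\delta)}\bigr]<\infty.
\]
If $\lambda>0$ and $\Lambda(\lambda)<\infty$, the inequality
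$\lambda X\le\Lambda(\lambda)+\Lambda^*(X)$ gives
\[
\Lambda(\rho\lambda)\le\rho\Lambda(\lambda)+\log C.
\]
Since $\Lambda$ is finite for all small $\lambda>0$, it is finite for all
$\lambda>0$. With $\gamma=(\log C)/(\rho-1)$, the inequality reads
$\Lambda(\rho\lambda)+\gamma\le\rho[\Lambda(\lambda)+\gamma]$. Iterating it,
and using $\Lambda(t)/t\to x^*$ as $t\to\infty$, we obtain
\[
x^*=\lim_{j\to\infty}\frac{\Lambda(\rho^j\lambda)+\gamma}{\rho^j\lambda}
\le\frac{\Lambda(\lambda)+\gamma}{\lambda}\qquad\text{for every }\lambda>0.
\]
Thus $x^*<\infty$ and $\E e^{\lambda(X-x^*)}\ge e^{-\gamma}$ for every
$\lambda>0$. Letting $\lambda\to\infty$ gives $\Pr(X=x^*)\ge e^{-\gamma}>0$,
which contradicts atomlessness.
\end{proof}

\section{Independence of the Gaussian support probabilities}\label{a:ind}

\begin{proof}[Proof of Lemma~\ref{l:ind}]
The field $\mathbb F$ is closed under $d/d\mu$. Extend this operation to a
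derivation $D$ of $\mathbb F[Y_1,\ldots,Y_n]$ by setting $DY_g=y_g'$. Then
$(DR)(y)$ is the derivative of $R(y)$ for every polynomial $R$. Moreover, $D$
commutes with each $\partial/\partial Y_g$, because their commutator is a
derivation that vanishes on $\mathbb F$ and on all the indeterminates.

Suppose a nonzero polynomial $R$ vanishes at $y$. Choose one with the least
leading monomial in the graded lexicographic order, and make its leading
coefficient one. The polynomial $DR$ also vanishes at $y$ and contains only
smaller monomials. Hence $DR=0$.

The total degree $d$ of $R$ is at least one. A suitable partial derivative of
order $d-1$ has the form $c_0+\sum_{g=1}^nc_gY_g$, with coefficients in
$\mathbb F$ and $c_a\ne0$ for some $a\ge1$. It is also annihilated by $D$.
Therefore $c_1,\ldots,c_n$ are constants and
\begin{equation}\label{e:primitive}
c_0'=-\sum_{g=1}^nc_g\sqrt{g/(2\pi)}\;\eta^g,\qquad\eta=e^{-\mu^2/2}.
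\end{equation}

The function $\eta$ is transcendental over $\R(\mu)$, since it is positive and
decays faster than every power of $\mu$ along the real axis. Thus $\mathbb F$
embeds in the field of formal Laurent series in $\eta$ over $\R(\mu)$.
Differentiation acts on these series by
\[
\sum_jr_j\eta^j\longmapsto\sum_j(r_j'-j\mu r_j)\eta^j.
\]
Comparing the coefficients of $\eta^a$ in \eqref{e:primitive}, we find a
rational function $r$ for which $r'-a\mu r$ is a nonzero constant. A complex
pole of $r$ would give a pole of higher order in this expression, so $r$ is a
polynomial. But then $r'-a\mu r$ is zero if $r=0$ and has positive degree
otherwise. This contradiction proves the lemma.
\end{proof}

\end{document}
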